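# A Filter Nonmonotone Trust Region Method with Polylogarithmic Dependence on Outlying Hessian Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the choice of radius alone removes almost all of the cost of a narrow curved valley. Let $f$ be twice continuously differentiable and bounded below. Suppose that, near the initial level set, its Hessian has norm at most $L$, and all but the $m$ largest eigenvalues are at most $L_0+L_1\|\nabla f\|$ in modulus. Given $m$, $L_0$, $L_1$ and $\varepsilon$, a trust region method that only takes steepest descent steps finds a point with $\|\nabla f\|\le\varepsilon$ within

$$C_m\left(1+\bar L\,(f(x_0)-\inf f)\,\varepsilon^{-2}\right)\log_2^m(2+L/\bar L),\qquad \bar L=L_0+L_1\varepsilon,$$

gradient evaluations. The constant is doubly exponential in $m$, but independent of the dimension. Convexity, a spectral gap and a Lipschitz Hessian are not assumed. For $L_1=0$, the bound is optimal up to a factor depending on $m$ among deterministic step length rules, provided that $L_0(f(x_0)-\inf f)\varepsilon^{-2}$ and the scaled step lengths are at most a small power of $L/L_0$. On a family of planar valleys, deterministic methods that evaluate $f$ only inside the initial level set need a power of $L$.

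**Keywords:** unconstrained optimization; adaptive trust region; nonmonotone; filter; worst-case complexity

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

with $f$ of class $C^2$. Write $g=\nabla f$, $g_k=g(x_k)$ and $\Phi_0=f(x_0)-\inf f$, and let $\|\cdot\|$ be the Euclidean norm. A trust region method minimizes a model $g_k^Td+\frac12d^TB_kd$ over $\|d\|\le\Delta_k$. For $B_k=0$, accepting the solution gives

$$x_{k+1}=x_k-\Delta_ku_k,\qquad u_k=g_k/\|g_k\|,\tag{2}$$

and everything depends on the radius $\Delta_k$.

Wang, Ding and Qu [1] combined an adaptive radius with three further devices. The fixed step length of Mo et al. [2] makes every iteration move. A nonmonotone test, in the tradition of [3,4], allows $f$ to increase. The filter of Gould et al. [5] accepts points whose gradients differ suitably from stored ones. They motivate nonmonotonicity by the slow progress of descent methods in narrow curved valleys. Their theorems are asymptotic, however, and do not measure the gain. We ask how much of the cost of such a valley these devices can remove.

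Let $\lambda_1(x)\ge\dots\ge\lambda_n(x)$ be the eigenvalues of $\nabla^2f(x)$. We describe a valley with $m$ narrow directions by

$$|\lambda_i(x)|\le L_0+L_1\|g(x)\|\qquad(i>m),\tag{3}$$

while the first $m$ eigenvalues may be as large as $L\gg L_0$. Their eigenvectors are unknown and may turn from point to point. For $m=0$, (3) is the generalized smoothness condition of Zhang et al. [6]. Quadratic penalty functions with $m$ regular constraints satisfy (3) with constants independent of the penalty parameter (Remark 2).

Take $L_1=0$ for comparison. The classical bound for the gradient method is $O(L\Phi_0\varepsilon^{-2})$. Acceleration for weakly convex functions lowers it to $\sqrt{LL_0}\,\Phi_0\varepsilon^{-2}$, up to logarithms [7]. Both are polynomial in $L/L_0$. For convex quadratics, conjugate gradients are known to handle a few outlying eigenvalues cheaply [8].

The alternation of long and short steps in valleys goes back to Gelfand and Tsetlin [9]. Kelner et al. [10] obtained polylogarithmic dependence on the overall condition number by nesting such steps, for sums of strongly convex functions on fixed orthogonal subspaces. They expressed the hope that this non-interaction assumption could be relaxed. Davis et al. [11] treated curved ravines and proved nearly linear convergence near minimizers with fourth-order growth. These are the closest results known to us. Without such structure, predetermined step sizes give a polynomial acceleration on convex functions [12], whose rate is sharp [13]. Adaptive step sizes give $O(\varepsilon^{-7/4})$ on nonconvex functions with Lipschitz gradient and Hessian [14].

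Theorem 1 shows that, under (3), iteration (2) needs to pay only a factor $C_m\log_2^m(2+L/\bar L)$ over the bound that would hold without outliers. The result is global, allows nonconvexity and holds in every dimension. We know of no earlier bound polylogarithmic in $L$ on this class for any first-order method. The key is Lemma 2: the pointwise condition (3) forces the gradients in a small ball, whose radius does not depend on $L$, to lie near one $m$-dimensional affine space.

Section 2 presents the algorithm, and Section 3 proves the complexity bound. Section 4 derives faster rates under additional assumptions. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. The New Algorithm

As in [1], no subproblem is solved twice, $f$ may increase, and stored gradients serve as a filter. Our filter is of a different kind. It is a subspace $F$ spanned by earlier gradients, and $x_k$ is *acceptable* for $F$ if

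$$\operatorname{dist}(u_k,F)>\delta_{\dim F}.\tag{4}$$

Short steps search for an acceptable point, and a longer step is taken from it. The geometric reduction of normalized steps is borrowed from subgradient methods [15]. A related alternative between progress and growth of rank appears in [16].

All parameters depend only on $m$. Set $\delta_0=1/2$ and $S_0=1$. For $j=1,\dots,m+1$, set

$$\begin{gathered}
\nu_j=j^{-j/2}\delta_0\cdots\delta_{j-1},\qquad Q_j=72\sqrt j\,(1+8\sqrt j)^j,\qquad \theta_j=(240Q_j)^{-1/2},\\
M_j=\left\lceil \frac{32j}{\nu_j^2\theta_j^2}\right\rceil,\qquad \sigma_j=\frac4{M_j\nu_j},\qquad \beta_j=\frac{\sigma_j^2}{5S_{j-1}},\\
A_j=6jM_jS_{j-1},\qquad S_j=17Q_jA_j^2,\qquad \delta_j=\frac1{160jQ_jA_j}.
\end{gathered}$$

Finally, let $\eta=\delta_{m+1}$ and $\tau=\eta^{m+1}(2m+4)^{-m-2}$. The numbers $S_j$ increase, $\nu_j,\sigma_j,\beta_j\le1$, and

$$M_j\sigma_j\nu_j=4,\qquad 2jM_j\sigma_j^2\le\theta_j^2,\qquad \eta A_j\le\theta_j\le\frac1{100},\qquad \eta\le\delta_j\le\frac{\nu_j}{160j}.\tag{5}$$

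The method uses two procedures that call each other. The iterate is shared, and all other variables are local.

**Procedure Block$(j,r)$**, for $1\le j\le m+1$.

Step 0. Let $c$ be the current iterate. The exit test is $\|x_k-c\|\ge r$. A block that ends by this test is *successful*.

Step 1. Perform $M_j$ sweeps. A sweep sets $F=\{0\}$ and repeats the following $j$ times:

- call Search$(F,\beta_jr)$;
- at the iterate $x_k$ reached, replace $F$ by $F+\operatorname{span}\{u_k\}$;
- take the step (2) with $\Delta_k=\sigma_jr$.

Step 2. If the exit test has never held, including at the last iterate, end the block as *unsuccessful*.

**Procedure Search$(F,r)$**, for $j=\dim F\le m$.

Step 0. The exit test is (4). For $j=0$ it holds at once.

Step 1. Call Block$(j,r)$. If the block is unsuccessful, replace $r$ by $r/2$. Repeat Step 1.

**Algorithm 1.** Nested filter trust region method.

Step 0. (Initialization) Given $x_0$, $m$, $L_0$, $L_1$ and $\varepsilon>0$, set $\bar L=L_0+L_1\varepsilon$, $R=\varepsilon/\bar L$ and $r_*=\tau^2R/4000$.

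Step 1. Call Block$(m+1,r_*)$ repeatedly. Stop at the first iterate with $\|g_k\|\le\varepsilon$.

At each iterate we apply the stopping test first, and then the exit tests of the active calls, from the outermost inward. When a test holds, that call ends and all calls inside it are abandoned. A call also applies its test at the iterate where it starts. Each iteration uses one gradient, and neither $L$ nor any value of $f$ is needed.

We use the following notation. A *piece* is a finite run of consecutive iterates $x_s,\dots,x_t$. Its *length* is $\sum_{s\le k<t}\Delta_k$, and its *energy* is $\sum_{s\le k<t}\Delta_k^2$. The calls made in Step 1 of Algorithm 1 are *outer blocks*. A *lowest* iterate of a block minimizes $f$ among its iterates, including both ends. The orthogonal projection onto $F$ is $P_F$.

Every step inside a call with radius $r$ has length at most $r$. Hence a block stays within $2r$ of its center. The directions added during a complete sweep form a matrix $U$ with $j$ unit columns. By (4), the product of its singular values is at least $\delta_0\cdots\delta_{j-1}$. Each is at most $\sqrt j$, so

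$$\sigma_{\min}(U)\ge\nu_j.\tag{6}$$

## 3. Convergence Analysis

Let $0\le m\le n$, $L_0,L_1\ge0$ and $\bar L>0$. Let $\Omega$ be the set of points within distance $R$ of the level set $\{f\le f(x_0)\}$.

**Assumption 1.**

H1. The function $f$ is $C^2$ and bounded below.

H2. $\|\nabla^2f(x)\|\le L$ on $\Omega$.

H3. On $\Omega$, $\lambda_n(x)\ge-(L_0+L_1\|g(x)\|)$ and, if $m<n$, $\lambda_{m+1}(x)\le L_0+L_1\|g(x)\|$.

We assume H1–H3 throughout this section and put $\Lambda=\log_2(2+L/\bar L)$.

**Remark 1.** We use H3 through the inequality

$$L_0+L_1\|g(x)\|\le\max\{\varepsilon,\|g(x)\|\}/R.\tag{7}$$

**Remark 2.** Let $f=\phi+\frac K2\|c\|^2$, where $K\ge2$, $\phi$ is bounded below, $c:\mathbb R^n\to\mathbb R^m$ and $c(x_0)=0$. Suppose that the first two derivatives of $\phi$ and $c$ are bounded on $\Omega$, and that the Jacobian $J$ of $c$ satisfies $JJ^T\succeq s^2I$ there, uniformly in $K$. Then

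$$\nabla^2f=KJ^TJ+\nabla^2\phi+K\sum_ic_i\nabla^2c_i,\qquad K\|c\|\le(\|g\|+\|\nabla\phi\|)/s.$$

The first term is positive semidefinite of rank $m$. By Weyl's inequalities, H3 holds with $L_0$ and $L_1$ independent of $K$, while $L=O(K)$. For $\varepsilon\le1$, Theorem 1 below gives $O(\varepsilon^{-2}\log^mK)$ iterations.

**Lemma 1.** *Suppose that $B(y,R/2)\subset\Omega$ and $\|g(y)\|\ge\varepsilon$. If $\|z-y\|\le R/8$, then*

$$f(z)\ge f(y)+g(y)^T(z-y)-\frac{4\|g(y)\|}R\|z-y\|^2.\tag{8}$$

**Proof.** The gradient between $y$ and $z$ may be much larger than $g(y)$, so integrating H3 does not suffice. Put $G=\|g(y)\|$, $\varrho=R/8$ and $c=y+\varrho g(y)/G$. Choose a convex $C^2$ function $\psi$ on $[0,9\varrho^2/2)$ that equals $Gt/\varrho$ for $t\le2\varrho^2$ and tends to infinity at the right endpoint. On the open ball $B(c,3\varrho)\subset\Omega$, define

$$\Psi(x)=f(x)+\psi(\|x-c\|^2/2).$$

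At a critical point of $\Psi$ we have $g(x)=-\psi'\cdot(x-c)$ with $\psi'\ge G/\varrho$. Thus $\max\{\varepsilon,\|g(x)\|\}\le3\varrho\psi'$, and (7) gives

$$\nabla^2\Psi(x)\succeq(1-3\varrho/R)\psi' I\succ0.$$

Every critical point is therefore a nondegenerate local minimizer. The sublevel sets of $\Psi$ are compact, so every trajectory of its negative gradient flow converges to one of these points. Their basins are open and disjoint, and the ball is connected. Hence there is exactly one critical point.

Since $\nabla\Psi(y)=0$, the point $y$ minimizes $\Psi$. For $z\in B(y,\varrho)\subset B(c,2\varrho)$, the inequality $\Psi(z)\ge\Psi(y)$ is (8). □

The next lemma is a quantitative relative of cylinder theorems such as that of Hartman and Nirenberg [17].

**Lemma 2.** *Let $Y$ be a finite set of diameter at most $2r_*$ whose points satisfy the hypotheses of Lemma 1. Let $y_0$ minimize $\|g\|$ over $Y$. There is a subspace $W$ with $\dim W\le m$ such that*

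$$\operatorname{dist}\big(g(y)-g(y_0),W\big)\le\eta\|g(y)\|\qquad(y\in Y).$$

**Proof.** Suppose not. We can then choose $y_1,\dots,y_{m+1}\in Y$ successively so that each vector

$$w_i=\big(g(y_i)-g(y_0)\big)/\|g(y_i)\|$$

is at distance more than $\eta$ from the span of its predecessors. Let $V$ be their span. Since $\|w_i\|\le2$, the matrix with these columns has smallest singular value at least $\eta^{m+1}(2\sqrt{m+1})^{-m}$.

Put $w_0=0$, and let $\bar w$ be the mean of $w_0,\dots,w_{m+1}$. The maximum of $m+2$ numbers exceeds their mean by at least their range divided by $m+2$. Consequently,

$$\max_i\,(w_i-\bar w)^Th\ge\frac{\max_i|w_i^Th|}{m+2}\ge\tau\|P_Vh\|\qquad(h\in\mathbb R^n).\tag{9}$$

Let $G=\|g(y_0)\|$, $t_i=G/\|g(y_i)\|\in(0,1]$ and $\varrho=\tau R/100$. Then $2r_*=\tau\varrho/20$. By (8), $f(y_i)\ge f(y_0)-4Gr_*$. Also,

$$(1-t_i)g(y_0)+t_ig(y_i)=g(y_0)+Gw_i.$$

For $\|h\|\le\varrho$, add (8) at $y_0$ and at $y_i$, with weights $1-t_i$ and $t_i$. This gives

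$$f(y_0+h)\ge f(y_0)+(g(y_0)+Gw_i)^Th-G\left(6r_*+20\varrho^2/R\right).\tag{10}$$

The last bracket equals $0.35\,\tau\varrho$. Now define

$$\Psi(h)=f(y_0+h)-f(y_0)-(g(y_0)+G\bar w)^Th+\frac{G\tau}{2\varrho}\left(\|P_{V^\perp}h\|^2-\|P_Vh\|^2\right).$$

If $\|h\|=\varrho$ and $s=\|P_Vh\|/\varrho\in[0,1]$, then (9) and (10) yield

$$\Psi(h)\ge G\tau\varrho\left(s+\tfrac12-s^2-0.35\right)>0=\Psi(0).$$

So $\Psi$ has a minimizer $h$ in the interior of the ball. At $x=y_0+h$, the first-order condition gives $\|g(x)\|\le4G$. The second-order condition gives $v^T\nabla^2f(x)v\ge G\tau/\varrho=100G/R$ for all unit vectors $v\in V$. Since $\dim V=m+1$, we get $\lambda_{m+1}(x)\ge100G/R$. But H3 and (7) give $\lambda_{m+1}(x)\le4G/R$, a contradiction. □

Call an outer block *regular* if its center is within $r_*$ of the level set. Lemmas 3–7 concern iterates and calls inside one regular outer block. Lemma 1 applies at each of its iterates from which a step is taken. The proof of Theorem 1 will show that all outer blocks are regular.

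**Lemma 3.** *Let $x_s,\dots,x_t$ be a piece with length $\ell$ and energy $E$. Let $z$ be an iterate of the outer block with $f(z)\le f(x_k)$ for $s\le k<t$. Then*

$$u_k^T(z-x_k)\le\eta\|z-x_k\|\quad(s\le k<t),\qquad \|x_t-z\|\le\sqrt{\|x_s-z\|^2+E}+\eta\ell.\tag{11}$$

**Proof.** The first inequality follows from (8), since $\|z-x_k\|\le4r_*$ and $16r_*/R\le\eta$. It implies

$$\|x_{k+1}-z\|^2\le(\|x_k-z\|+\eta\Delta_k)^2+\Delta_k^2.$$

The second follows by induction, using $\sqrt{(a+b)^2+\Delta^2}\le\sqrt{a^2+\Delta^2}+b$ for $a,b\ge0$. □

We shall prove the following property by induction on $j$.

$(\mathrm B_j)$ *Every initial piece of a call Block$(j,r)$ has length at most $A_jr$ and energy at most $\theta_j^2r^2$.*

Suppose that $(\mathrm B_j)$ holds. Let such a block have center $c$, last iterate $e$ and lowest iterate $b$. Applying (11) to the piece from $b$ to $e$ gives

$$\|e-b\|\le2\theta_jr.\tag{12}$$

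If the block is successful and $z$ is an iterate with $f(z)\le f(b)$, then (11) gives $r\le\|e-c\|\le2\|c-z\|+2\theta_jr$. Therefore

$$\|c-z\|\ge0.49\,r.\tag{13}$$

The next proof adapts the argument that bounds the length of self-contracted curves [18,19]. The filter lets us carry it out in dimension $j$ instead of $n$.

**Lemma 4.** *Let $1\le j\le m$ and assume $(\mathrm B_j)$. Consider $p$ consecutive successful blocks of radius $r$, called by one search with $\dim F=j$. Their lowest iterates satisfy $f(b_1)>\dots>f(b_p)$ and*

$$(l-i)r\le Q_j\|b_l-b_i\|\qquad(1\le i\le l\le p).\tag{14}$$

**Proof.** We omit the subscript $j$. By (12), $b_i$ is within $0.02r$ of the center of block $i+1$. Hence (13) excludes $f(b_i)\le f(b_{i+1})$. The same two inequalities give

$$\|b_l-b_i\|\ge r/3\quad(l>i),\qquad \|b_{i+1}-b_i\|\le2r,\tag{15}$$

where the upper bound also uses that each step is at most $\theta r$.

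We prove (14) by induction on $l-i$, the case $l=i$ being trivial. By the induction hypothesis for $(i,l-1)$ and (15),

$$(l-i)r\le Q(\|b_l-b_i\|+2r)+r\le10Q\|b_l-b_i\|.$$

Thus $(a'-a)r\le10Q\|b_{a'}-b_a\|$ whenever $i\le a<a'\le l$.

Let $i\le a<a'\le a''\le l$. Put $s=\|b_{a'}-b_a\|$, $d=\|b_{a''}-b_a\|$ and $\omega=1/(8j)$. The piece from $b_a$ to $b_{a'}$ lies in at most $2(a'-a)$ blocks, so

$$\ell\le20QAs,\qquad E\le20Q\theta^2rs\le s^2/4.$$

Every step of the search has direction within $\delta$ of $F$, and $\eta\ell\le\delta\ell\le\omega s$. Hence

$$\|P_{F^\perp}(b_{a'}-b_a)\|\le\omega s.\tag{16}$$

Lemma 3 with $z=b_{a''}$ gives

$$\|b_{a'}-b_{a''}\|^2\le\left(\sqrt{d^2+s^2/4}+\omega s\right)^2\le d^2+s^2/2+2\omega sd.$$

Equivalently,

$$2(b_{a'}-b_a)^T(b_{a''}-b_a)\ge s^2/2-2\omega sd.\tag{17}$$

In particular, $s\le5d$.

Fix $a$ with $i\le a<l$. By (17), the unit vectors pointing from $b_a$ to $b_{a+1},\dots,b_l$ have pairwise inner products at least $-\omega$. By (16), their projections onto $F$ have squared norms at least $1-\omega^2$ and pairwise inner products at least $-2\omega$. Let $q$ be the point of least norm in the convex hull of these projections. By Carathéodory's theorem, it is a convex combination of at most $j+1$ of them. Thus

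$$\|q\|^2\ge\frac1{j+1}-2\omega\ge\frac1{4j}.$$

By minimality, $q/\|q\|$ has inner product at least $1/(2\sqrt j)$ with each of the unit vectors.

Take a net of the unit sphere of $F$ with mesh $1/(4\sqrt j)$ and at most $(1+8\sqrt j)^j$ points. Assign to $a$ a net point $v$ nearest to $q/\|q\|$. By (15),

$$v^T(b_{a'}-b_a)\ge\frac r{12\sqrt j}\qquad(a<a'\le l).$$

If $a_1<\dots<a_N$ receive the same net point, summing along $a_1,\dots,a_N,l$ gives

$$\frac{Nr}{12\sqrt j}\le\|b_l-b_{a_1}\|\le6\|b_l-b_i\|.$$

The last step uses $\|b_{a_1}-b_i\|\le5\|b_l-b_i\|$. Summing over the net proves (14). □

**Lemma 5.** *Let $1\le j\le m$ and assume $(\mathrm B_j)$. Suppose that a search with $\dim F=j$ calls an unsuccessful block of radius $r$. Then $r>\varepsilon/(4L)$, and this block is followed within the search by at most $13Q_jA_j$ consecutive successful blocks.*

**Proof.** We again omit the subscript. Let $c$ and $e$ be the first and last iterates of the block. Then

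$$c-e=\sum\Delta_ku_k,\qquad \|c-e\|<r.\tag{18}$$

If $Lr\le\varepsilon/4$, every $u_k$ is within $1/2$ of $g(c)/\|g(c)\|$. Then $\|c-e\|\ge M\sigma r/2\ge2r$, which contradicts (18).

Now suppose that $p\ge1$ successful blocks follow. They have radius $r/2$. Let $b_1,\dots,b_p$ be their lowest iterates, and let $b_0$ be that of the unsuccessful block. By (12), (13) and Lemma 4, $f(b_0)>f(b_1)\ge f(b_p)$. Put $h=c-b_p$ and $d=\|h\|$. Since $\|b_1-c\|\le2r$, Lemma 4 gives

$$(p-1)r/2\le Q(d+2r).\tag{19}$$

It suffices to show that $d<4Ar$.

Suppose that $d\ge4Ar$. By (19), the piece from $c$ to $b_p$ has length at most $A(r+pr/2)\le5QAd$. Hence $\|P_{F^\perp}h\|\le5QA\delta d\le d/32$.

Let $U$ be the matrix of a sweep of the unsuccessful block. Then $\|P_{F^\perp}U\|\le\sqrt j\,\delta$. By (6), $P_FU$ maps $\mathbb R^j$ onto $F$ with smallest singular value at least $\nu-\sqrt j\,\delta$. Therefore

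$$\|U^Th\|_1\ge\tfrac{31}{32}(\nu-\sqrt j\,\delta)d-\sqrt j\,\delta d\ge\nu d/2.$$

At every step of that block, Lemma 3 with $z=b_p$ gives

$$u_k^Th\ge-\eta(d+r)-r\ge-\frac d{2A}.$$

Thus $u_k^Th\ge|u_k^Th|-d/A$. Summing over all steps of the block, we obtain

$$(c-e)^Th\ge M\sigma r\cdot\frac{\nu d}2-Ar\cdot\frac dA=rd.$$

This contradicts (18). □

**Lemma 6.** *There are constants $K_j$ and $K_j'$, depending only on $j$, with the following properties.*

*(a) For $1\le j\le m+1$, $(\mathrm B_j)$ holds, and a call Block$(j,r)$ takes at most $K_j\Lambda^{j-1}$ steps.*

*(b) For $0\le j\le m$, an initial piece of diameter $D$ of a call Search$(F,r)$ with $\dim F=j$ has length at most $S_j(r+D)$ and at most $K_j'(1+D/r)\Lambda^j$ steps.*

**Proof.** Part (b) is trivial for $j=0$. Assume it for all indices below $j$.

An initial piece of Block$(j,r)$ contains at most $jM_j$ steps of length $\sigma_jr$ and at most $jM_j$ searches, the last possibly incomplete. Each search has diameter at most $4r$, and hence length at most $5S_{j-1}r$. Its steps are at most $\beta_jr$, so its energy is at most $\sigma_j^2r^2$. The total length is at most $A_jr$, and the total energy is at most $2jM_j\sigma_j^2r^2\le\theta_j^2r^2$. Each search takes at most $\max_{i<j}K_i'(1+4/\beta_j)\Lambda^{j-1}$ steps. This proves (a).

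For (b), Lemma 4 allows at most $1+Q_jD/r$ successful blocks of radius $r$. At most one further block, unsuccessful or incomplete, has that radius. By Lemma 5, each smaller radius is used by at most $13Q_jA_j+1$ blocks. Summing the geometric series bounds the length by

$$A_j\big(2r+Q_jD+(13Q_jA_j+1)r\big)\le S_j(r+D).$$

Since $r\le R$, and only radii above $\varepsilon/(4L)$ are halved, there are at most $4\Lambda$ halvings. Together with (a), this bounds the number of steps. □

**Lemma 7.** *A regular outer block is successful unless Algorithm 1 stops during it.*

**Proof.** By Lemma 6, the block is finite. Suppose that it is unsuccessful, and omit the subscript $m+1$. Apply Lemma 2 to the iterates from which its steps are taken. With $a=P_{W^\perp}g(y_0)/\|g(y_0)\|$, we have

$$\|P_{W^\perp}u_k-t_ka\|\le\eta,\qquad t_k=\|g(y_0)\|/\|g_k\|>0.\tag{20}$$

The matrix $U$ of a sweep has $m+1$ columns, so $P_WUv=0$ for some unit vector $v$. By (6) and (20),

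$$\nu\le\|P_{W^\perp}Uv\|\le\|a\|\sum t_k+(m+1)\eta,$$

where the sum runs over these columns. By (5), $\|a\|\sum t_k\ge\nu/2$ for each sweep. Now sum (20) over all steps of the block with weights $\Delta_k$. Since every $t_k$ is positive, the displacement of the block is at least

$$M\sigma r_*\nu/2-\eta Ar_*\ge r_*.$$

So the exit test holds at its last iterate, a contradiction. □

We can now prove the main result.

**Theorem 1.** (Global Complexity) *Suppose that H1–H3 hold. Algorithm 1 finds an iterate with $\|g_k\|\le\varepsilon$ after at most*

$$C_m\left(1+\frac{(L_0+L_1\varepsilon)\Phi_0}{\varepsilon^2}\right)\log_2^m\!\left(2+\frac L{L_0+L_1\varepsilon}\right)\tag{21}$$

*gradient evaluations, where $C_m$ depends only on $m$.*

**Proof.** Write $A=A_{m+1}$ and $\theta=\theta_{m+1}$. Put $b_0=x_0$, and let $b_i$ be a lowest iterate of outer block $i$. Assume inductively that $f(b_{i-1})\le f(x_0)$ and that the center $c$ of block $i$ satisfies $\|c-b_{i-1}\|\le2\theta r_*$. Then the block is regular.

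Suppose that the algorithm does not stop during this block. By Lemma 7, its last iterate $e$ satisfies $\|e-b_{i-1}\|\ge(1-2\theta)r_*$. Expanding squared distances along the block gives

$$2\sum\Delta_ku_k^T(b_{i-1}-x_k)=\|e-b_{i-1}\|^2-\|c-b_{i-1}\|^2-\sum\Delta_k^2\ge(1-4\theta-\theta^2)r_*^2.$$

Since $\sum\Delta_k\le Ar_*$, some step has $u_k^T(b_{i-1}-x_k)\ge r_*/(3A)$. Also $\|b_{i-1}-x_k\|\le2r_*$ and $16r_*/R\le\eta\le1/(6A)$. By (8),

$$f(b_i)\le f(x_k)\le f(b_{i-1})-\frac{\|g_k\|r_*}{6A}.\tag{22}$$

Together with (12), this continues the induction.

Because $\|g_k\|>\varepsilon$, at most $6A\Phi_0/(\varepsilon r_*)$ outer blocks precede the final one. Each takes at most $K_{m+1}\Lambda^m$ steps. Substituting $r_*=\tau^2\varepsilon/(4000\bar L)$ proves (21). □

## 4. Faster Convergence

The outliers cost the same factor in the standard settings where faster rates are available.

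**Theorem 2.** *(a) (Linear Convergence) Suppose that H1–H3 hold on all of $\mathbb R^n$ with $L_1=0$, and that $\|g(x)\|^2\ge2\mu(f(x)-\inf f)$ for all $x$ and some $\mu>0$. Run Algorithm 1 with the tolerances $2^{-s}\|g_0\|$, $s=1,2,\dots$, starting each run where the previous one stopped. For $\varepsilon<\|g_0\|$, an iterate with $\|g_k\|\le\varepsilon$ is found within*

$$C_m\left(1+\frac{2L_0}\mu\right)\log_2^m\!\left(2+\frac L{L_0}\right)\left\lceil\log_2\frac{\|g_0\|}\varepsilon\right\rceil$$

*gradient evaluations.*

*(b) (Convex Functions) Suppose that H1–H3 hold, $f$ is convex, and the initial level set lies within distance $D$ of a minimizer. Then Algorithm 1 stops within*

$$C_m'\left(1+\bar LD/\varepsilon\right)\Lambda^m\log_2(2+\|g_0\|/\varepsilon)$$

*gradient evaluations, where $C_m'$ depends only on $m$.*

**Proof.** (a) The run with tolerance $\varepsilon_s$ starts with gradient norm at most $2\varepsilon_s$. Its initial gap is therefore at most $2\varepsilon_s^2/\mu$. Apply Theorem 1 to each run.

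(b) Put $\Phi_i=f(b_i)-\inf f$ and $q=r_*/(6A(D+R))$, with $A=A_{m+1}$. Convexity gives $\|g_k\|\ge(f(x_k)-\inf f)/(D+R)$. Hence (22) implies both

$$\Phi_i\le\frac{\Phi_{i-1}}{1+q}\qquad\text{and}\qquad \Phi_i\le\Phi_{i-1}-q\varepsilon(D+R).$$

Since $\Phi_0\le\|g_0\|D$, the first inequality brings the gap below $\varepsilon(D+R)$ within $O(q^{-1}\log_2(2+\|g_0\|/\varepsilon))$ outer blocks. The second allows at most $1+1/q$ more. □

## 5. Lower Bounds

We show that the exponent $m$ in (21) cannot be lowered, and that the two factors really multiply. A *step length rule* generates $x_{k+1}=x_k-\alpha_kg_k$. Here $\alpha_k\in\mathbb R$ is any deterministic function of the problem parameters and of the values and gradients at $x_0,\dots,x_k$.

We use a resisting oracle in the sense of [20]. Fix an integer $T\ge1$. Fix also an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$.

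An *$i$-lock with tolerance $\xi\in(0,1)$* consists of a diagonal quadratic form $q$ on $\mathbb R^i$ and an oracle. The oracle answers $T^i$ successive queries $y^k$ with a value and a gradient. It then produces $p\in C^\infty$ such that $H=q+p$ agrees with all the answers. The queries must obey the rule

$$l<i\ \text{ and }\ |\partial_lH(y^k)|>\xi\quad\Longrightarrow\quad|y_{l+1}^{k+1}-y_{l+1}^k|\le\xi.\tag{23}$$

In return, the oracle guarantees that:

- $|p|$, $\|\nabla p\|$, $\|\nabla^2p\|$ and $\|\nabla^2q\|$ are at most $1$ everywhere;
- $\nabla^2q\succeq\xi I$ and $\nabla^2H\succeq\xi I$ everywhere;
- $|\partial_iH(y^k)|>\xi$ at every query.

A shorter sequence can be completed by repeating its last query.

**Gluing locks.** Take an $i$-lock with tolerance $\xi$, a positive integer $d$ and a number $w\in(0,1)$. Put $N=dT^i$. We answer $N$ queries $(y,t)$, with $t$ in a Euclidean space, for a function

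$$\Theta(y,t)=q(y)+\sum_c\chi(\|t-t_c\|/w)\,p_c(y).$$

If no cell is open and $t$ is farther than $2w$ from all earlier values of $t$, we open a *cell* with center $t_c=t$. This query and the next $T^i-1$ are passed to a fresh copy of the lock. The cell then closes, and $p_c$ is fixed. All other queries are answered from the closed cells. Suppose that

$$\text{in an open cell, (23) holds and each step changes }t\text{ by at most }w/(2N).\tag{24}$$

Then the cutoff equals $1$ at the queries of an open cell. The balls $B(t_c,w)$ are disjoint, and none contains a query made before its cell opened. So all answers are consistent with the final $\Theta$. At most $d$ cells open, and every queried $t$ is within $2wN$ of a center that exists at that time.

The blocks of the Hessian satisfy $\Theta_{yy}\succeq\xi I$, $\|\Theta_{yt}\|\le C/w$ and $\|\Theta_{tt}\|\le C/w^2$, with $C$ absolute. Put $a=c_0w^2\xi$, with a sufficiently small absolute constant $c_0$. Then the value, gradient and Hessian of $a(\Theta-q)$ have norm at most $1/8$. Using Young's inequality for the mixed block, we also have

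$$\|a\nabla_t\Theta\|\le w,\qquad a\nabla^2\Theta\succeq\operatorname{diag}\left(\tfrac12a\xi I,\,-\tfrac18I\right).\tag{25}$$

**Lemma 8.** *For each $i\ge1$ there is an $i$-lock with tolerance at least $2^{-c_iT}$, where $c_i$ depends only on $i$.*

**Proof.** Choose an absolute $s\in(0,1/4]$ so that $v(t)=-st\chi(t)$ and its first two derivatives are bounded by $1/4$. For signs $e_0,\dots,e_{T-1}$, set $\ell_k=(s/4)^k$, $z_0=0$, $z_{k+1}=z_k+e_ks\ell_k$ and

$$\phi(t)=\frac{t^2}2+\sum_{k=0}^{T-1}e_k\ell_k^2\,v\!\left(\frac{t-z_k}{\ell_k}\right).$$

Term $k$ is supported in $I_k=[z_k-\ell_k,z_k+\ell_k]$ and is affine on $I_{k+1}\subset I_k$. It follows that $3/4\le\phi''\le5/4$ and $\phi'(z_T)=0$. Moreover, $\phi-t^2/2$ and its first two derivatives are bounded by $1/2$.

When query number $k+1$ is made at $t$, choose $e_k$ with $e_k(t-z_k)\le0$. Then $|t-z_{k+1}|\ge4\ell_{k+1}$. Thus $[t-\ell_T,t+\ell_T]$ is at distance at least $2\ell_T$ from $I_{k+1}$. On this whole interval, $\phi$ is now determined and $|\phi'|\ge3\ell_T/2$. This gives a $1$-lock with tolerance $\ell_T$.

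Given an $i$-lock with tolerance $\xi$, glue it with $t\in\mathbb R$, $d=T$ and $w=\ell_T/(2N)$. Put

$$H(y,t)=a\Theta(y,t)+\phi(t),$$

with quadratic part $aq(y)+t^2/2$. Whenever a cell opens, use its center to fix the next sign of $\phi$. Let $\xi'=\min\{a\xi/2,\,w/(2N)\}$.

In an open cell, $|\partial_{y_i}H|>a\xi\ge\xi'$. Hence rule (23) for $H$ with tolerance $\xi'$ implies (24), by induction over the queries. Every queried $t$ is within $\ell_T$ of a center. So the answers are well defined, and $|\partial_tH|\ge3\ell_T/2-w>\xi'$. The remaining properties follow from (25) and the bounds preceding it. Finally, $\log_2(1/\xi')\le c_{i+1}T$ for a suitable $c_{i+1}$. □

We also need the chain function of Carmon et al. [21], with the properties stated in [22, Lemma 2]. Let $\operatorname{prog}_\alpha(t)$ be the largest $i$ with $|t_i|>\alpha$, or $0$ if there is none. For each $d$ there is $h\in C^\infty(\mathbb R^d)$ such that

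$$\begin{gathered}
h(0)-\inf h\le12d,\qquad \|\nabla^2h\|\le152,\qquad \|\nabla h\|_\infty\le23,\\
\operatorname{prog}_0(\nabla h(t))\le\operatorname{prog}_{1/2}(t)+1,\qquad \|\nabla h(t)\|>1\ \text{ if }\operatorname{prog}_1(t)<d.
\end{gathered}\tag{26}$$

**Theorem 3.** (Optimality) *For each $m\ge1$ there is $c>0$ with the following property. Let $L,L_0,\Phi,\varepsilon>0$, put $\kappa=L/L_0$, and suppose that*

$$8000\le L_0\Phi\varepsilon^{-2}\le\kappa^c.$$

*Consider any step length rule whose steps have length at most $\kappa^c\varepsilon/L_0$. In dimension $m+\lfloor L_0\Phi/(8000\varepsilon^2)\rfloor$, there is a $C^\infty$ function satisfying H1–H3 everywhere, with $L_1=0$ and $f(0)-\inf f\le\Phi$, on which the rule started at $0$ needs at least*

$$c\,L_0\Phi\varepsilon^{-2}\log_2^m\kappa$$

*iterations to reach $\|g_k\|\le\varepsilon$.*

**Proof.** We first work in normalized units. Let $d\le B=2^T$, and suppose that all steps have length at most $B$. Glue the $m$-lock of Lemma 8 with $t\in\mathbb R^d$, $N=dT^m$ and $w=1/(8N)$. Define

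$$\gamma_m=\frac{a\xi w}{48NB\sqrt d},\qquad \gamma_l=\frac{\xi^2\gamma_{l+1}^3}{2NB^2}\quad(l<m),$$

and let

$$f(z,t)=h(t)+a\Theta(y,t),\qquad y_l=z_l/\gamma_l.$$

We verify (24). During the first $N$ queries, $|z_l|\le NB$, so $|\partial_{y_l}\Theta|\le2NB/\gamma_l$. If $|\partial_{y_l}\Theta|>\xi$, the bound on the step length gives $|\alpha_k|\le B\gamma_l/(a\xi)$. For $l<m$, the coordinate $y_{l+1}$ then changes by at most

$$\frac{2NB^2\gamma_l}{\xi\gamma_{l+1}^3}=\xi.$$

In an open cell, $|\partial_{y_m}\Theta|>\xi$. Since $\|\nabla_tf\|\le24\sqrt d$, the variable $t$ changes by at most $24\sqrt d\,B\gamma_m/(a\xi)=w/(2N)$. This proves (24).

Let $\pi$ be the largest index of a nonzero coordinate of $t$ seen so far. The gradients of the cutoffs are parallel to $t-t_c$ and introduce no new coordinate. By (26), $\pi$ increases by at most one per step. It leaves a value $i\ge1$ only after a query with $|t_i|>1/2$. That query is within $1/4$ of an existing center, whose last nonzero coordinate must then have index $i$.

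A query with $|t_d|>1$ would therefore require one center for each index $1,\dots,d$, as well as the initial center $0$. Only $d$ cells open. Hence (25) and (26) give $\|\nabla f\|>1/2$ at the first $dT^m$ iterates.

By (25) and (26), $\lambda_n\ge-153$. The Hessian is at most $153$ on the $t$-subspace, which has codimension $m$, so $\lambda_{m+1}\le153$. Also $f(0)-\inf f\le13d$. The definitions of the $\gamma_l$ give $\|\nabla^2f\|\le2^{CT}$, with $C$ depending only on $m$.

Finally, replace $f$ by $(L_0b^2/153)f(\cdot/b)$, where $b=306\varepsilon/L_0$. The gradient norms at the first $dT^m$ iterates now exceed $\varepsilon$, and the gap is at most $7956\,d\varepsilon^2/L_0$. Take $d=\lfloor L_0\Phi/(8000\varepsilon^2)\rfloor$ and $T=\lfloor C^{-1}\log_2\kappa\rfloor$. For small $c$, the hypotheses give $T\ge1$ and $\kappa^c\le2^T$. The theorem follows. □

Algorithm 1 may leave the initial level set, which the usual nonmonotone tests forbid for accepted iterates. Some evaluations outside that set are necessary.

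**Proposition 1.** *For each $K\ge2$ there is a family of functions on $\mathbb R^2$ satisfying H1–H3 with $x_0=0$, $\varepsilon=1/2$, $m=1$, $L_0=2$, $L_1=1$, $\Phi_0\le3$ and $L=O(K)$, with the following property. A deterministic method that evaluates each function and its derivatives only in its initial level set needs at least a constant times $K^{1/4}$ evaluations, in the worst case, to reach $\|g\|\le\varepsilon$. Algorithm 1 needs $O(\log K)$.*

**Proof.** Fix a smooth $\phi$ with $\phi(t)=-t$ for $t\le1$, $-1\le\phi'\le0$, $|\phi''|\le1$ and $\phi\ge-3$. The family consists of the functions

$$f(z,t)=\phi(t)+\tfrac K2(z-\psi(t))^2,$$

where $\psi$ is smooth, $\psi(0)=0$ and $|\psi'|,|\psi''|\le1$. Since $K|z-\psi(t)|\le\|g\|$, the assumptions follow as in Remark 2. Theorem 1 gives the upper bound.

In the level set, $|z-\psi(t)|\le\sqrt{6/K}$. Run the method with $\psi=0$, and put $w=CK^{-1/4}$ for a large absolute constant $C$. Suppose that a query $(\bar z,\bar t)$ exceeds all earlier values of $t$ by more than $w$. The function

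$$\psi(t)=5K^{-1/2}\chi((t-\bar t)/w)$$

is admissible and produces the same earlier answers. For this $\psi$, we have $|\bar z-\psi(\bar t)|\ge(5-\sqrt6)/\sqrt K>\sqrt{6/K}$. The query is then outside the level set, which is forbidden.

So each query advances $t$ by at most $w$. Since $\|g\|\ge1$ for $t\le1$ when $\psi=0$, at least $1/w$ queries are needed. □

## 6. Conclusions

We have measured what radius control, a gradient filter and nonmonotonicity can achieve in a valley with $m$ narrow directions.

(1) Under H1–H3, steepest descent steps suffice to make the dependence on the $m$ outlying eigenvalues polylogarithmic, in any dimension and without convexity.

(2) For $L_1=0$ and in the parameter range of Theorem 3, no deterministic step length rule obeying the stated cap does better, apart from a factor depending on $m$.

(3) Deterministic methods that evaluate only inside the initial level set cannot achieve such a bound on this class.

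The results are theoretical, and no numerical experiments are reported. The constants in Section 2 grow doubly exponentially with $m$, and the algorithm needs upper bounds for $m$, $L_0$ and $L_1$. Theorem 3 does not cover methods that use other directions or extra trial points. Whether such methods, and quasi-Newton methods in particular, can replace $\log^m(L/L_0)$ by a polynomial in $m$ and $\log(L/L_0)$ is left open.

## References

1. Wang, X.; Ding, X.; Qu, Q. A new filter nonmonotone adaptive trust region method for unconstrained optimization. *Symmetry* 2020, 12, 208.
2. Mo, J.T.; Zhang, K.C.; Wei, Z.X. A nonmonotone trust region method for unconstrained optimization. *Appl. Math. Comput.* 2005, 171, 371–384.
3. Grippo, L.; Lampariello, F.; Lucidi, S. A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.* 1986, 23, 707–716.
4. Deng, N.Y.; Xiao, Y.; Zhou, F.J. Nonmonotonic trust region algorithm. *J. Optim. Theory Appl.* 1993, 76, 259–285.
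5. Gould, N.I.M.; Sainvitu, C.; Toint, P.L. A filter-trust-region method for unconstrained optimization. *SIAM J. Optim.* 2005, 16, 341–357.
6. Zhang, J.; He, T.; Sra, S.; Jadbabaie, A. Why gradient clipping accelerates training: A theoretical justification for adaptivity. In *Proceedings of ICLR*, 2020.
7. Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A. Accelerated methods for nonconvex optimization. *SIAM J. Optim.* 2018, 28, 1751–1772.
8. Axelsson, O.; Lindskog, G. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 1986, 48, 499–523.
9. Gelfand, I.M.; Tsetlin, M.L. The principle of nonlocal search in automatic optimization systems. *Dokl. Akad. Nauk SSSR* 1961, 137, 295–298.
10. Kelner, J.; Marsden, A.; Sharan, V.; Sidford, A.; Valiant, G.; Yuan, H. Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. arXiv:2111.03137.
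11. Davis, D.; Drusvyatskiy, D.; Jiang, L. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.
12. Altschuler, J.M.; Parrilo, P.A. Stepsize hedging: An alternative mechanism for accelerating gradient descent. arXiv:2605.31386.
13. Jeong, Y.; Hong, Y. Silver rate is sharp for gradient descent. arXiv:2611.30100.
14. He, C.; Jiang, X. Gradient descent achieves $O(\varepsilon^{-7/4})$ convergence. arXiv:2611.31917.
15. Goffin, J.L. On convergence rates of subgradient optimization methods. *Math. Program.* 1977, 13, 329–347.
16. Charisopoulos, V.; Davis, D. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611.
17. Hartman, P.; Nirenberg, L. On spherical image maps whose Jacobians do not change sign. *Am. J. Math.* 1959, 81, 901–920.
18. Manselli, P.; Pucci, C. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 1991, 38, 211–227.
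19. Daniilidis, A.; Deville, R.; Durand-Cartagena, E. Metric and geometric relaxations of self-contracted curves. *J. Optim. Theory Appl.* 2019, 182, 81–109.
20. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
21. Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A. Lower bounds for finding stationary points I. *Math. Program.* 2020, 184, 71–120.
22. Arjevani, Y.; Carmon, Y.; Duchi, J.C.; Foster, D.J.; Srebro, N.; Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.* 2023, 199, 165–214.
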